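\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[inline]{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{G\arabic{assumption}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\hC}{\widehat{\mathcal C}}
\newcommand{\hXi}{\widehat\Xi}
\newcommand{\hSig}{\widehat\Sigma}
\newcommand{\bY}{\mathbf Y}

\begin{document}

\title{Uniform Size and Power of Selective Tests of\\ Clustered Equal Predictive Ability with Many Units}
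\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Akg\"un, Pirotte, Urga and Yang (2025) test clustered equal predictive ability after estimating the clusters by Panel Kmeans. They prove size control for a fixed number of units $N$ along particular sequences of means, and consistency at points where the selected partition is locally constant. We prove finite-sample bounds for the same test, with no modification or randomization, that remove these restrictions. With $N$ fixed, size is controlled uniformly over all means, and the test is consistent whenever $\sqrt T$ times the norm of the mean vector diverges. Under mixing and moment conditions alone, $N$ may grow as a small power of $T$. When predictive ability is equal for every unit, size is controlled with $N$ almost as large as $T$ in smooth non-Gaussian linear panels, and almost as large as $T^2$ in Gaussian ones. For serially independent Gaussian data it suffices that $\log N=o(\sqrt B)$, where $B$ is the number of basis functions in the variance estimator. These last results allow the estimated covariance matrix to be singular.
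\end{abstract}

\section{Introduction}

Tests of equal predictive ability (EPA) go back to Diebold and Mariano (1995) and were given a conditional form by Giacomini and White (2006). In a panel, a forecast may be better for some groups of units and worse for others, and these groups are seldom known. Akg\"un, Pirotte, Urga and Yang (2025, APUY hereafter) estimate the groups by Panel Kmeans and test the clustered EPA (C-EPA) hypothesis for the estimated partition. Their statistic $F_{SI,r}$ merges selective $p$-values for all pairs of clusters with the $p$-value of an overall EPA (O-EPA) test.

The main theorem of APUY has three restrictions, which they point out. The number of units is fixed, because the selection events of Kmeans are not convex and a Gaussian approximation over them is lacking. Size is controlled along sequences of means $\mu^*+h/\sqrt T$ that satisfy a stability assumption, and not uniformly. Consistency is proved only at regular points, where the selected partition is locally constant, which excludes the common case in which Kmeans splits a true cluster. The first restriction is also a practical concern. Their simulations use $N=80$ units and as few as $T=20$ periods, so that the estimated long-run covariance matrix is singular, and yet the size of $F_{SI,r}$ is close to its nominal level.

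This paper strengthens their theorem in three directions, leaving the test as it is. First, we bound the Type I error in finite samples, uniformly over all means and without a stability assumption. The bound is polynomial in $N$, so the number of units may grow even when the data are discrete and serially and cross-sectionally dependent. Second, we bound the Type II error at every alternative. With $N$ fixed, the test is consistent as soon as $\sqrt T\|\mu^0\|\to\infty$, a rate that no valid test can improve. Third, we show that, when the means are equal, the test does not need a consistent estimator of the covariance matrix of the panel. Up to a scale factor, which Kmeans ignores, the estimated perturbation path is a rotation of the low-frequency transforms of the data. In the Gaussian model, the size distortion therefore depends on $N$ only through its logarithm.

The selective $p$-values descend from Lee et al.\ (2016), Gao et al.\ (2024) and Chen and Witten (2023). Besides APUY, the closest papers on panels are Wan et al.\ (2025), whose covariance matrix is block diagonal across units, and Akg\"un and Okui (2025). With an estimated covariance matrix, the latter keep $N$ fixed and the unit coefficients within $O(T^{-1/2})$ of a common value. Tian and Taylor (2017), Tibshirani et al.\ (2018) and Andrews et al.\ (2024) give high-dimensional or uniform results for polyhedral selection events. Yun and Barber (2023) and Chen and Gao (2026) construct new exact tests for independent Gaussian observations with unknown variance or covariance, by writing the test statistic as an angle. We use the same angle, and the rotation invariance exploited by L\"auter et al.\ (1998), to analyze a plug-in test. Our geometric bounds use the counting of Voronoi partitions (Inaba et al., 1994) in the manner of the smoothed analysis of Kmeans (Manthey and R\"oglin, 2009; Arthur et al., 2011).

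Section~\ref{sec:setup} describes the test, and Section~\ref{sec:ass} states the assumptions and two lemmas on Kmeans. Section~\ref{sec:tests} contains the main result. Section~\ref{sec:ext} treats primitive conditions and an estimated number of clusters, and Section~\ref{sec:conc} concludes. All proofs are in the supplement.

{\em Notation.} $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, $\mathbb B(x,\delta)$ the closed ball, and $\mathrm{dir}(y)=y/\|y\|$. The law of a $\chi_P$ variable is $\nu$. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $K$ and $P$.

\section{Setup and Preliminaries}\label{sec:setup}

\subsection{Framework and hypotheses}

Let $Z_{it}=\mu_i^0+V_{it}\in\R^P$, $i\le N$, $t\le T$, be the loss differential of two forecasts multiplied by $P$ testing functions. Stacking the units gives $Z_t$, $V_t$ and $\mu^0$ in $\R^n$, with $n=NP$. Let $\bar Z$ and $\bar V$ be the time averages, and put $X=\sqrt T\bar Z$ and $m=\sqrt T\mu^0$.

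For a partition $\cC$ into $K$ clusters, $2\le K\le N$, let $\theta_k^0(\cC)$ be the average of $\mu_i^0$ over $\cC_k$. The C-EPA hypothesis is
\[
\mathcal H_0'(\cC):\quad\theta_k^0(\cC)=0\quad\text{for }k=1,\dots,K.
\]
It implies the O-EPA hypothesis $\sum_i\mu_i^0=0$. The joint EPA (J-EPA) hypothesis $\mu^0=0$ implies it for every partition. The number $K$ is given until Section~\ref{sec:ic}.

\subsection{Panel Kmeans}

APUY show that Panel Kmeans is Lloyd's algorithm applied to the blocks $X_1,\dots,X_N$ of $X$. For $x\in\R^n$, let $\bar x_{\mathcal G}$ be the average of the blocks $x_i\in\R^P$ over a set of units $\mathcal G$. A run starts with $K$ specified units as centers. It alternates nearest-center assignment and averaging until the assignment repeats, and it is discarded if a cluster becomes empty. Among the remaining runs, the one with the smallest within-cluster sum of squares, $\mathrm{WSS}(x;\cC)$, is retained. All ties go to the smallest index.

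The initializations are drawn independently of the data and held fixed, and their number is arbitrary. We write $\hat s(x)$ for the retained partition, with clusters numbered by their smallest elements, and $\hC=\hat s(X)$. The map $\hat s$ is unchanged when the $x_i$ are shifted by a common vector or multiplied by a common positive number.

If every run is discarded, we write $\hat s(x)=\varnothing$, and no test is carried out. This cannot happen when $K=2$ and the $x_i$ are distinct. Indeed, if two sets have distinct means, each contains a point strictly nearer to its own mean. The next two clusters are then non-empty and separated by a hyperplane, so their means are again distinct.

\subsection{The selective test}

Let $P\le B<T$, $c_0(t)=T^{-1/2}$ and $c_j(t)=\sqrt{2/T}\cos[\pi j(t-1/2)/T]$. These functions are orthonormal on $\{1,\dots,T\}$. The long-run covariance matrix is estimated by
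\[
\hXi=B^{-1}\Lambda\Lambda',\qquad\Lambda=(\Lambda_1,\dots,\Lambda_B),\qquad\Lambda_j=\sum_tc_j(t)Z_t=\sum_tc_j(t)V_t .
\]
For a partition $\cC$ and $k<g$, define the $n\times P$ matrix $L$ by $L'x=\bar x_{\cC_k}-\bar x_{\cC_g}$, so that $\|L\|^2\le2$. Put
\begin{equation}\label{eq:D}
\hSig=L'\hXi L,\qquad D=\|\hSig^{-1/2}L'X\|,\qquad\hat v=\hXi L\hSig^{-1}L'X/D .
\end{equation}
With $\cC=\hC$, the truncation set and the pairwise $p$-value of APUY are
\begin{equation}\label{eq:p}
\cT=\{\phi\ge0:\hat s(X+(\phi-D)\hat v)=\hC\},\qquad p_{k,g}=\frac{\nu(\cT\cap[D,\infty))}{\nu(\cT)} .
\end{equation}
Let $D_o$ be the statistic $D$ computed with $L'x=N^{-1}\sum_ix_i$. The O-EPA $p$-value $p_o$ is the upper tail of the $\mathbb F_{P,B-P+1}$ law at $(B-P+1)D_o^2/(PB)$. A $p$-value that is undefined is set to one. With $n_p=K(K-1)/2$ and $r\in[-\infty,-1)$, the test rejects when
\begin{equation}\label{eq:F}
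F_{SI,r}=\frac r{r+1}(n_p+1)\Big(p_o^r+\sum_{k<g}p_{k,g}^r\Big)^{1/r}\wedge1
\end{equation}
is at most $\alpha$. For $r=-\infty$ this is the Bonferroni rule. We set $F_{SI,r}=1$ if $\hC=\varnothing$.

\section{Assumptions and Two Useful Lemmas}\label{sec:ass}

Let $\Xi$ be a positive definite $n\times n$ matrix, in practice the long-run covariance matrix of $V_t$, and let $\kappa=\lambda_{\max}(\Xi)/\lambda_{\min}(\Xi)$. Our bounds involve two measures of distance from the Gaussian model.

\begin{assumption}\label{G1}
On an extension of the probability space there is $G\sim\mathcal N(0,\Xi)$ such that, with probability at least $1-\epsilon$,
\[
\|\Xi^{-1/2}(\sqrt T\bar V-G)\|\le\epsilon\quad\text{and}\quad\|\Xi^{-1/2}\hXi\,\Xi^{-1/2}-I_n\|\le\epsilon .
\]
\end{assumption}

\begin{assumption}\label{G2}
The law of $\bY=(\sqrt T\bar V,\Lambda_1,\dots,\Lambda_B)$ is within total variation distance $\tau$ of that of $B+1$ independent $\mathcal N(0,\Xi)$ vectors.
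\end{assumption}

Neither assumption involves $\mu^0$. Both hold trivially with $\epsilon=\tau=1$, and for size control only one of the two numbers needs to be small. We take $\epsilon>0$ throughout.

With $N$ fixed, Assumption~\ref{G1} holds with $\epsilon\to0$ whenever $\sqrt T\bar V\overset d\to\mathcal N(0,\Xi)$ and $\hXi\overset p\to\Xi$. This follows from the theorem of Strassen (1965): two laws at Prokhorov distance less than $\epsilon$ can be coupled to within $\epsilon$ with probability at least $1-\epsilon$. These conditions ask no more than APUY use. They assume consistency of $\hXi L$ for all pairwise contrasts, which span the orthogonal complement of the vectors with equal blocks, and they use consistency of the variance estimator of the overall mean. Section~\ref{sec:prim} bounds $\epsilon$ and $\tau$ when $N$ grows.

The following notion replaces the stability assumption and the regular points of APUY. A \emph{Voronoi assignment} of $x$ sends each unit to the nearest of some $K$ points of $\R^P$, with ties going to the smallest index. Its cells may be empty.

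\begin{definition}
The \emph{comparisons at $x$} are the quadratic polynomials
\[
y\mapsto\|y_i-\bar y_{\mathcal G}\|^2-\|y_i-\bar y_{\mathcal G'}\|^2\qquad\text{and}\qquad y\mapsto\mathrm{WSS}(y;\cC)-\mathrm{WSS}(y;\cC').
\]
Here $i$ is any unit, $\cC$ and $\cC'$ are Voronoi assignments of $x$, and each of $\mathcal G,\mathcal G'$ is a singleton or a non-empty cell of such an assignment. The point $x$ is \emph{$\delta$-stable} if every comparison at $x$ is either identically zero or has no zero in $\mathbb B(x,\delta)$.
\end{definition}

At a $\delta$-stable point, every comparison made by the algorithm keeps its sign on the ball. By induction over the iterations, $\hat s$ is then constant on $\mathbb B(x,\delta)$. In general, let $M_\delta(x)$ be the number of values of $\hat s$ on this ball. Put $a=4(P+1)n_p+4$.

\begin{lemma}\label{lem:geo}
Let $X^*\sim\mathcal N(m,\Xi)$ with $m$ arbitrary and $\lambda_{\min}(\Xi)\ge1$. For $0<\delta\le c/N$,
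\[
\Pr(X^*\text{ is not $\delta$-stable})+\E[M_\delta(X^*)-1]\le CN^a\delta .
\]
\end{lemma}

There are exponentially many selection events, and most have very small probability. The bound on $M_\delta$ says that enlarging all of them by $\delta$ adds only $CN^a\delta$ to the sum of their probabilities. This is what lets us do without a Gaussian approximation for each event separately.

\begin{lemma}\label{lem:sep}
If $x$ is $\delta$-stable and $\hat s(x)=\cC\ne\varnothing$, then for all $k\ne g$ and $i\in\cC_k$,
\[
\|\bar x_{\cC_k}-\bar x_{\cC_g}\|\ge\delta/\sqrt N,\qquad\|x_i-\bar x_{\cC_k}\|\le N^{3/2}\|\bar x_{\cC_k}-\bar x_{\cC_g}\|^2/\delta .
\]
\end{lemma}

Thus, even at a poor local minimum, widely dispersed units force the selected centers apart. The averaging identity behind the second inequality is also used by Lyu et al.\ (2026) to separate Kmeans centers.

\section{Size and Power of the Selective Tests}\label{sec:tests}

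Let $\ell=\log(NB\kappa)$ and
\[
\Delta_1=N^{a+1}\kappa^{1/2}\epsilon^{1/3}+B^{-1/2},\qquad\Delta_2=\tau+\ell^2\sqrt{N/B},\qquad\Delta_3=\tau+\ell^2/B .
\]
Put $\Delta=\min(\Delta_1,\Delta_3)$ if $\mu_1^0=\dots=\mu_N^0$, which includes J-EPA, and $\Delta=\min(\Delta_1,\Delta_2)$ otherwise.

\subsection{Testing pairwise equality}

\begin{proposition}\label{prop:pair}
Let Assumptions~\ref{G1} and~\ref{G2} hold. Fix $k<g$, and let $\cS$ be any set of partitions $\cC$ with $\theta_k^0(\cC)=\theta_g^0(\cC)$. Then, for all $\alpha\in(0,1)$,
\[
\Pr[\,p_{k,g}\le\alpha,\ \hC\in\cS\,]\le\alpha\Pr[\,\hC\in\cS\,]+C\Delta .
\]
\end{proposition}

The rejection probability conditional on $\hC\in\cS$ is therefore at most $\alpha+C\Delta/\Pr[\hC\in\cS]$. Weighting a conditional error by the selection probability follows Andrews et al.\ (2024). Since $\cS$ is arbitrary, $C\Delta$ bounds the sum of these weighted errors over all null partitions. The order $1/B$ in $\Delta_3$ cannot be improved: for $N=K=2$ and $P=1$ in the Gaussian model, $p_{1,2}$ refers a Student $t_B$ variable to the normal law.

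\subsection{The merged test and the main result}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{G1} and~\ref{G2} hold, and let $\alpha\in(0,1)$ and $r\in[-\infty,-1)$. The following bounds hold for all $N$, $T$, $B$ and $\mu^0$ and for every set of initializations.
\begin{enumerate}[label=(\alph*)]
\item With $C$ depending only on $K$ and $P$,
\[
\Pr[\,F_{SI,r}\le\alpha,\ \mathcal H_0'(\hC)\text{ holds}\,]\le\alpha+C\Delta .
\]
\item Let $\rho=\sqrt T\|\mu^0\|/\lambda_{\min}(\Xi)^{1/2}>0$. With $C$ depending also on $\alpha$ and $r$,
\[
\Pr[\,F_{SI,r}>\alpha,\ \hC\ne\varnothing\,]\le CN^{a+1}\kappa\,(\epsilon+\rho^{-1/3}).
\]
For $K=2$, the restriction $\hC\ne\varnothing$ can be omitted.
\end{enumerate}
\end{theorem}

Part~(a) bounds the same probability as the main theorem of APUY. Under J-EPA it is the ordinary size of the test. The next statement is the special case of fixed $N$.

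\begin{corollary}\label{cor:fixed}
Let $N$ and $\Xi$ be fixed, $B\to\infty$, $\sqrt T\bar V\overset d\to\mathcal N(0,\Xi)$ and $\hXi\overset p\to\Xi$. Then
\begin{equation}\label{eq:unif}
\limsup_{T\to\infty}\ \sup_{\mu^0\in\R^n}\Pr[\,F_{SI,r}\le\alpha,\ \mathcal H_0'(\hC)\text{ holds}\,]\le\alpha ,
\end{equation}
and $\Pr[F_{SI,r}>\alpha,\ \hC\ne\varnothing]\to0$ along every sequence with $\sqrt T\|\mu^0\|\to\infty$.
\end{corollary}

For given $K$, the corollary contains both parts of the theorem of APUY. It also covers grouped means with too many fitted clusters, means near a boundary between partitions, and alternatives that shrink at any rate slower than $T^{-1/2}$. This rate is optimal, since for independent Gaussian data the alternatives with $\sqrt T\|\mu^0\|$ bounded are contiguous to J-EPA.

\section{Extensions}\label{sec:ext}

\subsection{Primitive conditions with a growing number of units}\label{sec:prim}

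A Stein kernel of a standardized variable $u$ is a function $\mathsf k$ with $\E[uf(u)]=\E[\mathsf k(u)f'(u)]$ for smooth test functions $f$. It equals one for the normal law and is affine for gamma laws. In the next result, $C$ depends only on $P$, $C_0$ and $q$.

\begin{proposition}\label{prop:prim}
\begin{enumerate}[label=(\alph*)]
\item Let $\{V_t\}$ be strictly stationary with mean zero, strong mixing coefficients at most $C_0e^{-l/C_0}$ at lag $l$, and $\E\|V_{it}\|^q\le C_0$ for some $q>4$. Let its long-run covariance matrix satisfy $\lambda_{\min}(\Xi)\ge1/C_0$. Then $\kappa\le CN$, and Assumption~\ref{G1} holds with
\[
\epsilon=CN^2\big[T^{-1/21}+B^{-1/4}+(B/T)^{1/2}\big].
\]
\item Let $V_t=\sum_{l\ge0}A_lu_{t-l}$ with $u_t\in\R^d$ and $d\le C_0N$. Suppose that $\Xi=(\sum_lA_l)(\sum_lA_l)'$ is positive definite and $\sum_l(1+l)\|\Xi^{-1/2}A_l\|\le C_0$. Assume one of the following.
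\begin{enumerate}[label=(\roman*)]
\item The coordinates $u_{t,i}$ are independent over $(t,i)$ and standardized. They have Fisher information at most $C_0$ and Stein kernels with variance at most $\omega^2$.
\item $u_{t,i}=\sigma_{t,i}\varepsilon_{t,i}$, where the $\varepsilon_{t,i}$ are independent standard normal and independent of all the $\sigma_{t,i}$. Moreover, $\E\sigma_{t,i}^2=1$ and $\sum_s|\mathrm{Cov}(\sigma_{t,i}^2,\sigma_{s,i}^2)|\le\omega^2$.
\end{enumerate}
Then Assumption~\ref{G2} holds with $\tau=C\sqrt{N\log T}\,(B^2/T+\omega B/\sqrt T)$.
\end{enumerate}
\end{proposition}

Part~(a) allows discrete data. Part~(b) allows skewed innovations or stochastic volatility, and $\omega=0$ in the Gaussian case. Both allow strong common factors. For independent $\mathcal N(0,\Xi)$ vectors $V_t$, orthonormality gives $\tau=0$. Table~\ref{tab} lists the resulting ranges of $N$.

\begin{table}[ht]
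\centering
\caption{Sufficient conditions for $\Delta\to0$ when $N\asymp T^\gamma$ and $B\asymp T^\beta$, $0<\beta<1$}\label{tab}
\medskip
\begin{tabular}{lll}
\toprule
Errors & Arbitrary means & Equal means (J-EPA)\\
\midrule
Strong mixing & $\gamma<\gamma_0$ & $\gamma<\gamma_0$\\
Linear, with $\omega$ bounded & $\gamma<\min(\beta,1-2\beta)$ & $\gamma<1-2\beta$\\
Gaussian linear & $\gamma<\min(\beta,2-4\beta)$ & $\gamma<2-4\beta$\\
Gaussian, serially independent & $\gamma<\beta$ & any $\gamma$; $\log N=o(\sqrt B)$ suffices\\
\bottomrule
\end{tabular}

\smallskip
{\footnotesize Note: $\kappa$ is at most polynomial in $NT$, and $\gamma_0>0$ depends on $K$, $P$ and $\beta$.}
\end{table}

\begin{remark}
The first and last rows include the choice $\beta=2/3$ of APUY, whereas the middle rows require fewer basis functions. The exponent $\gamma_0$ given by our proof is very small, and we do not claim that any range in the table is sharp. In the first row, with $\gamma_0$ small enough, Theorem~\ref{thm:main}(b) also gives uniform consistency over $\|\mu^0\|\ge c$. The other rows concern size only.
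\end{remark}

\subsection{Estimating the number of clusters}\label{sec:ic}

APUY also select $K\in\{2,\dots,K_{max}\}$ by minimizing
\[
IC(K)=\log\det[\widehat\Gamma+\mathbb S_K(X)]+(KP+N)\varsigma\log(NT)/(NT),\qquad\varsigma>0 .
\]
Here $\widehat\Gamma=(NT)^{-1}\sum_{i,t}(Z_{it}-\bar Z_i)(Z_{it}-\bar Z_i)'$, and $NT\,\mathbb S_K(x)$ is the within-cluster scatter matrix of $x$ for the retained partition into $K$ clusters. Values of $K$ without a retained partition are skipped. The choice of $K$ is then part of $\hat s$ in \eqref{eq:p}, with $\widehat\Gamma$ held fixed.

\begin{corollary}\label{cor:ic}
Under the conditions of Corollary~\ref{cor:fixed}, if $\|\widehat\Gamma^{-1}\|=O_p(1)$, then \eqref{eq:unif} also holds when $K$ is selected by the information criterion.
\end{corollary}

\section{Conclusions}\label{sec:conc}

The selective C-EPA test is valid and consistent more widely than was known. With a fixed number of units, it controls size uniformly and detects every alternative that is far from J-EPA on the $T^{-1/2}$ scale. Both properties extend to slowly growing panels under mixing conditions. Under J-EPA, size control extends to much wider panels when the low-frequency transforms are close to Gaussian. It remains open to find the largest admissible $N$ for non-smooth data, and to describe power when $N$ is comparable to $T$.

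\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Akg\"un, O. and R. Okui (2025). Robust inference methods for latent group panel models under possible group non-separation. arXiv:2511.18550, version of December 2026.

Akg\"un, O., A. Pirotte, G. Urga and Z. Yang (2025). Testing clustered equal predictive ability with unknown clusters. arXiv:2507.14621.

Andrews, D.W.K. (1991). Heteroskedasticity and autocorrelation consistent covariance matrix estimation. \emph{Econometrica} 59, 817--858.

Andrews, I., T. Kitagawa and A. McCloskey (2024). Inference on winners. \emph{Quarterly Journal of Economics} 139, 305--358.

Arthur, D., B. Manthey and H. R\"oglin (2011). Smoothed analysis of the $k$-means method. \emph{Journal of the ACM} 58(5).

Chen, Y.T. and L.L. Gao (2026). Selective inference for clustering under unknown covariance. arXiv:2610.17458.

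Chen, Y.T. and D.M. Witten (2023). Selective inference for $k$-means clustering. \emph{Journal of Machine Learning Research} 24.

Diebold, F.X. and R.S. Mariano (1995). Comparing predictive accuracy. \emph{Journal of Business \& Economic Statistics} 13, 253--263.

Gao, L.L., J. Bien and D. Witten (2024). Selective inference for hierarchical clustering. \emph{Journal of the American Statistical Association} 119, 332--342.

Giacomini, R. and H. White (2006). Tests of conditional predictive ability. \emph{Econometrica} 74, 1545--1578.

Inaba, M., N. Katoh and H. Imai (1994). Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. \emph{Proceedings of the 10th Symposium on Computational Geometry}, 332--339.

L\"auter, J., E. Glimm and S. Kropf (1998). Multivariate tests based on left-spherically distributed linear scores. \emph{Annals of Statistics} 26, 1972--1988.

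Ledoux, M., I. Nourdin and G. Peccati (2015). Stein's method, logarithmic Sobolev and transport inequalities. \emph{Geometric and Functional Analysis} 25, 256--306.

Lee, J.D., D.L. Sun, Y. Sun and J.E. Taylor (2016). Exact post-selection inference, with application to the lasso. \emph{Annals of Statistics} 44, 907--927.

Lyu, W., X. Xiao and Y. Jia (2026). Two-point local optimality in $k$-means via boundary-point screening. arXiv:2610.06182.

Manthey, B. and H. R\"oglin (2009). Improved smoothed analysis of the $k$-means method. \emph{Proceedings of the 20th Symposium on Discrete Algorithms}; arXiv:0809.1715.

Pollard, D. (2002). \emph{A User's Guide to Measure Theoretic Probability}. Cambridge University Press.

Sauer, N. (1972). On the density of families of sets. \emph{Journal of Combinatorial Theory A} 13, 145--147.

Strassen, V. (1965). The existence of probability measures with given marginals. \emph{Annals of Mathematical Statistics} 36, 423--439.

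Tian, X. and J. Taylor (2017). Asymptotics of selective inference. \emph{Scandinavian Journal of Statistics} 44, 480--499.

Tibshirani, R.J., A. Rinaldo, R. Tibshirani and L. Wasserman (2018). Uniform asymptotic inference and the bootstrap after model selection. \emph{Annals of Statistics} 46, 1255--1287.

Vovk, V. and R. Wang (2020). Combining $p$-values via averaging. \emph{Biometrika} 107, 791--808.

Wan, C., J. Sun and X. Xu (2025). Conditional selective inference for the selected groups in panel data. arXiv:2511.04466, version of August 2026.

Yun, Y.-J. and R.F. Barber (2023). Selective inference for clustering with unknown variance. \emph{Electronic Journal of Statistics} 17, 1923--1946.

\endgroup

\clearpage
\setcounter{section}{0}\setcounter{equation}{0}\setcounter{theorem}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thetheorem}{S.\arabic{theorem}}
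\begin{center}{\Large Supplement}\end{center}

\section{Proofs of the Lemmas and of the Size and Power Bounds}

Rescaling the data changes no statistic, so from the proof of Proposition~\ref{prop:pair} onwards we take $\lambda_{\min}(\Xi)=1$ and $\lambda_{\max}(\Xi)=\kappa$. We may assume that each error term is below any fixed constant, since the bound is otherwise trivial.

We use two elementary facts. First, $D$ and $\hat v$ are unchanged when $L$ is multiplied on the right by an invertible matrix, and $\|\hat v\|^2\le\|\hXi\|$. Second, for a finite atomless measure $\pi$ on $\R$, a Borel set $\cU$ and $u\ge0$, the probability integral transform gives
\begin{equation}\label{eq:pit}
\pi\{z\in\cU:\pi(\cU\cap[z,\infty))\le u\}\le u .
\end{equation}

\paragraph*{Proof of Lemma \ref{lem:geo}}
Write $X^*$ as the sum of independent $\mathcal N(m,\Xi-I_n)$ and $\mathcal N(0,I_n)$ vectors and condition on the first. This reduces the problem to $\Xi=I_n$.

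Put $w=(P+1)n_p$. Closed half-spaces of $\R^P$ have Vapnik--Chervonenkis dimension $P+1$, so they cut at most $(N+1)^{P+1}$ subsets from $N$ points (Sauer, 1972). A Voronoi assignment is determined by one such subset for each pair of centers. Hence $x$ has at most $(N+1)^w$ Voronoi assignments.

\emph{Step 1: stability.} Suppose that a nonzero comparison $q$ at $x$ vanishes at $x+y$ with $\|y\|\le\delta$. The largest of the numbers $(2n\delta)^{|\gamma|}|\partial^\gamma q(x)|$, over multi-indices $\gamma$, is positive. If it were attained at $\gamma=0$, Taylor's formula would give
\[
|q(x+y)-q(x)|\le|q(x)|\sum_{\gamma\ne0}\frac{(2n)^{-|\gamma|}}{\gamma!}=(e^{1/2}-1)|q(x)|<|q(x)|,
\]
which is impossible. So there are a coordinate $l$ and $f\in\{q,\partial_1q,\dots,\partial_nq\}$ with
\begin{equation}\label{eq:ratio}
\partial_lf(x)\ne0,\qquad|f(x)|\le2n\delta\,|\partial_lf(x)| .
\end{equation}
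Fix $l$ and all the other coordinates. As a function of the $l$th coordinate $z$, $f$ has degree at most two, and $f'/f$ is the sum of $1/(z-z_0)$ over its complex roots $z_0$. Thus \eqref{eq:ratio} places $z$ within $4n\delta$ of a root, which has probability at most $Cn\delta$.

As $z$ varies, only one unit moves. Every Voronoi assignment of $x$ consists of a Voronoi assignment of the other units and a label for this unit. The possible $q$ therefore lie in a list of at most $CN^{2w+1}$ polynomials that does not depend on $z$. A union bound over $q$, $f$ and $l$ gives $\Pr(X^*\text{ is not $\delta$-stable})\le CN^{2w+4}\delta$.

\emph{Step 2: number of outcomes.} Let $J(x)$ be the largest number of units within distance $\delta$ of a common hyperplane of $\R^P$. If $y\in\mathbb B(x,\delta)$ and $\|b\|=1$, the set $\{i:b'y_i\le z\}$ lies between the two sets $\{i:b'x_i\le z\mp\delta\}$, which differ by at most $J(x)$ units. Allowing for the value $\varnothing$, we get
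\[
M_\delta(x)-1\le(N+1)^{2w}\,2^{n_pJ(x)}\,\mathbf 1\{x\text{ is not $\delta$-stable}\}.
\]
Suppose that $P+j$ units lie within $\delta$ of a hyperplane, and project them onto it. Among the projections, choose a simplex of maximal volume in their affine hull. It has at most $P$ vertices, and by Cramer's rule every projection has barycentric coordinates in $[-1,1]$. Hence there are $P$ of these units whose affine hull is within $(P+1)\delta$ of each of the other $j$. This hull lies in a hyperplane, and the units are independent. Therefore
\[
\Pr[J(X^*)\ge P+j]\le N^{P+j}[(P+1)\delta]^j .
\]
For $2^{n_p}(P+1)N\delta\le1/2$, summing the geometric series gives
\[
\E[M_\delta(X^*)-1]\le CN^{2w}\big(N^{2w+4}\delta+N^{P+1}\delta\big)\le CN^a\delta .\tag*{$\square$}
\]

\paragraph*{Proof of Lemma \ref{lem:sep}}
Since the retained run has converged, $t_i=\|x_i-\bar x_{\cC_g}\|-\|x_i-\bar x_{\cC_k}\|\ge0$ for $i\in\cC_k$. The comparison $q_i(y)=\|y_i-\bar y_{\cC_g}\|^2-\|y_i-\bar y_{\cC_k}\|^2$ is not identically zero. It vanishes when all units of $\cC_g$ are translated so that their mean moves a distance $t_i$ towards $x_i$. Stability thus gives $t_i>\delta/\sqrt N$, and the first claim follows from the triangle inequality. The second follows from
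\[
q_i(x)\ge t_i\|x_i-\bar x_{\cC_k}\|\ge0,\qquad\sum_{i\in\cC_k}q_i(x)=|\cC_k|\,\|\bar x_{\cC_k}-\bar x_{\cC_g}\|^2 .\tag*{$\square$}
\]

\paragraph*{Proof of Proposition \ref{prop:pair}: the bound $\Delta_1$}
Write $p=p_{k,g}$. For a partition $s$ and a radius $\delta$, define the semialgebraic sets
\[
A_s=\{x:\hat s(x)=s\},\quad A_s^-=\{x:\mathbb B(x,\delta)\subseteq A_s\},\quad A_s^+=\{x:\mathbb B(x,\delta)\cap A_s\ne\emptyset\}.
\]
We have $\sum_{s\in\cS}\mathbf 1\{x\in A_s^+\}\le\mathbf 1\{\hat s(x)\in\cS\}+M_\delta(x)-1$. For $X^*\sim\mathcal N(m,\Xi)$, Lemma~\ref{lem:geo} therefore gives
\begin{equation}\label{eq:sum}
\sum_{s\in\cS}\Pr(X^*\in A_s^+)\le\Pr[\hat s(X^*)\in\cS]+CN^a\delta .
\end{equation}

Take $X^*=m+G$, $\delta=\sqrt{N\kappa}\,\epsilon^{1/3}$, $R=\sqrt n\,\epsilon^{-1/6}$ and $h=3\epsilon R$. Let $E$ be the event that the inequalities of Assumption~\ref{G1} hold, that $\|\Xi^{-1/2}G\|\le R$, and that $X^*$ is $2\delta$-stable. By Markov's inequality and Lemma~\ref{lem:geo}, $\Pr(E^c)\le C\Delta_1$. On $E$ we have $\|X-X^*\|\le\sqrt\kappa\,\epsilon\le\delta$, so $\hC=\hat s(X^*)$.

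\emph{Step 1: the estimated path is close to a Gaussian path.} Fix $s\in\cS$ and normalize its contrast so that $L'\Xi L=I_P$. Since $L'm=0$, we have $L'X^*\sim\mathcal N(0,I_P)$. Put
\[
D^*=\|L'X^*\|,\qquad v^*=\Xi L\,\mathrm{dir}(L'X^*),\qquad U^*=X^*-\Xi LL'X^*,\qquad x^*(\phi)=U^*+\phi v^* .
\]
The Gaussian vectors $U^*$ and $L'X^*$ are uncorrelated. Hence, as in APUY, $D^*\sim\nu$ is independent of $(U^*,v^*)$. Also $X^*=x^*(D^*)$.

Now work on $E\cap\{\hC=s\}$. There $D^*\le R$, and Lemma~\ref{lem:sep} gives $D^*\ge2\delta/\sqrt{2N\kappa}\ge\epsilon^{1/3}$. Since $\|\hSig-I_P\|\le\epsilon$ and $\|L'(X-X^*)\|\le\epsilon$,
\[
\|\hSig^{-1/2}L'X-L'X^*\|\le\epsilon(2+D^*),\qquad\|\hXi L\hSig^{-1/2}-\Xi L\|\le C\sqrt\kappa\,\epsilon .
\]
It follows that $|D-D^*|\le h$. The inequality $\|\mathrm{dir}(y)-\mathrm{dir}(y^*)\|\le2\|y-y^*\|/\|y^*\|$ also gives $\|\hat v-v^*\|\le C\sqrt\kappa\,\epsilon^{2/3}$. For $0\le\phi\le2R$, therefore,
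\[
\|X+(\phi-D)\hat v-x^*(\phi)\|\le\|X-X^*\|+h\|\hat v\|+2R\|\hat v-v^*\|\le C\sqrt{N\kappa}\,\epsilon^{1/2}\le\delta .
\]

\emph{Step 2: inner and outer truncation sets.} Let $\cT^\pm=\{\phi\in[0,2R]:x^*(\phi)\in A_s^\pm\}$. These sets depend only on $(U^*,v^*)$. On $E\cap\{\hC=s\}$, Step~1 gives
\[
\cT^-\subseteq\cT\cap[0,2R]\subseteq\cT^+ .
\]
Moreover $D\le D^*+h\le2R$, and $D^*+h\in\cT^-$ because $h\|v^*\|\le\delta$ and $\mathbb B(X^*,2\delta)\subseteq A_s$.

If $p\le\alpha$, then $\nu(\cT\cap[D,2R])\le\alpha\,\nu(\cT\cap[0,2R])$. Hence $D^*+h$ belongs to
\[
\mathcal R=\{\phi\in\cT^-:\nu(\cT^-\cap[\phi,\infty))\le\alpha\,\nu(\cT^+)\},
\]
and $\nu(\mathcal R)\le\alpha\,\nu(\cT^+)$ by \eqref{eq:pit}. On $[0,2R]$, the density of $D^*+h$ is at most $e^{2Rh}$ times that of $\nu$. Conditioning on $(U^*,v^*)$ yields
\[
\Pr(E,\ \hC=s,\ p\le\alpha)\le\alpha e^{2Rh}\,\E\,\nu(\cT^+)\le\alpha e^{2Rh}\Pr(X^*\in A_s^+).
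\]
Sum over $s\in\cS$. The claim follows from \eqref{eq:sum}, from $2Rh=6n\epsilon^{2/3}\le C\Delta_1$, and from $\Pr[\hat s(X^*)\in\cS]\le\Pr(\hC\in\cS)+\Pr(E^c)$.\hfill$\square$

\paragraph*{Proof of Proposition \ref{prop:pair}: the bounds $\Delta_2$ and $\Delta_3$}
All the events are determined by $\bY$. At a cost of $2\tau$ we may therefore take $\tau=0$.

We index the path by $t=\phi-D\ge-D$ and put $\cU=\cT-D$. On this scale, $\nu$ has density proportional to $(D+t)^{P-1}e^{-\psi_0(t)}$, where $\psi_0(t)=Dt+t^2/2$. On $[-D,\infty)$ the function $\psi_0$ is increasing and satisfies
\begin{equation}\label{eq:psi}
D|t|\le2|\psi_0(t)|,\qquad t^2\le2|\psi_0(t)| .
\end{equation}
The exact conditional law will be close to $\nu$ only near the observed point. The next lemma says when this is enough.

\begin{lemma}\label{lem:comp}
Let $H\ge1$ and $[t_-,t_+]=\{t\ge-D:|\psi_0(t)|\le H\}$. Let $\pi$ be a finite measure on $[-D,\infty)$ whose density on $[t_-,t_+]$ is proportional to $(D+t)^{P-1}e^{-\psi_0(t)+\vartheta(t)}$, with $|\vartheta|\le\eta$. Let $\pi^+\ge\pi(\cU)$ be a positive number such that
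\begin{enumerate}[label=(\roman*)]
\item $\pi((t_+,\infty))\le\zeta\pi^+$;
\item if $\cU$ contains a point below $t_-$, then $\pi([0,\infty))\le\zeta\pi^+$.
\end{enumerate}
Then $\pi(\cU\cap[0,\infty))/\pi^+\le e^{2\eta}p+\zeta$.
\end{lemma}

\begin{proof}
If $\cU$ contains a point below $t_-$, use (ii). Otherwise (i) bounds the left side by
\[
\zeta+\frac{\pi(\cU\cap[0,t_+])}{\pi(\cU\cap[t_-,t_+])}\le\zeta+e^{2\eta}\,\frac{\nu(\cT\cap[D,D+t_+])}{\nu(\cT\cap[0,D+t_+])},
\]
with $0/0=0$. Adding the mass of $\cT$ beyond $D+t_+$ to both terms of the last fraction cannot decrease it, and turns it into $p$.
\end{proof}

Now take $\delta=N^{-a}/B$ in the definition of $A_s^+$, and put $R=(B+1)\sqrt{n\kappa}$, $h=\delta/R$ and $H=C_1\ell$, with $C_1$ large. Then $\log(R/h)\le C\ell$, and $\Pr(\|\bY\|_F>R)\le1/B$ by Markov's inequality.

We shall construct an event $E$ with $\Pr(E^c)\le C/B$ and, for each $s\in\cS$, a variable $p_s^+$ such that
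\begin{align}
&\Pr(\hC=s,\ p_s^+\le u)\le u\Pr(X\in A_s^+)\quad\text{for all }u\ge0,\label{eq:valid}\\
&p_s^+\le e^{2\eta}p+1/B\quad\text{on }E\cap\{\hC=s\}.\label{eq:dom}
\end{align}
Here $\eta=C\ell^2/B$ for equal means and $\eta=C\ell^2\sqrt{N/B}$ in general. Together with \eqref{eq:sum}, these give
\[
\Pr(p\le\alpha,\ \hC\in\cS)\le C/B+(e^{2\eta}\alpha+1/B)\,[\Pr(\hC\in\cS)+C/B],
\]
which is the claim.

\medskip\noindent\emph{Case 1: equal means.} Subtracting the common mean changes neither $\hC$ nor $p$, so take $m=0$. Let $E=\{\|\bY\|_F\le R\}$.

The law of $\bY$ is invariant under right multiplication by orthogonal matrices. We may thus write $\bY=\bY_0O$, where $\bY_0$ has the law of $\bY$ and $O$ is an independent Haar orthogonal matrix. The first column $w$ of $O$ is uniform on the unit sphere of $\R^{B+1}$, and
\[
X=\bY_0w,\qquad B\,\hXi=\bY_0(I-ww')\bY_0' .
\]
Fix $s$ and condition on $\bY_0$. The matrix $Q=\bY_0'L$ has rank $P$ almost surely, and we normalize $L$ so that $Q'Q=I_P$. Write $w=w_1\sin\Theta+w_2\cos\Theta$, where $w_1$ is a unit vector in the range of $Q$ and $w_2$ is a unit vector orthogonal to that range. The angle $\Theta$ is independent of $(w_1,w_2)$, and its law is proportional to the measure
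\[
\pi(d\theta)=\sin^{P-1}\theta\,\cos^{B-P}\theta\,d\theta
\]
on the interval $\mathcal I$ of angles between zero and a right angle.

We have $L'X=Q'w_1\sin\Theta$ and $B\hSig=I_P-Q'w_1w_1'Q\sin^2\Theta$. Substituting in \eqref{eq:D} gives
\[
D=\sqrt B\tan\Theta,\qquad\hat v=B^{-1/2}\bY_0(w_1\cos\Theta-w_2\sin\Theta).
\]
Put $\Upsilon(\theta)=\bY_0(w_1\sin\theta+w_2\cos\theta)$ and $\theta(t)=\Theta+\arctan(t/\sqrt B)$. The addition formulas yield
\begin{equation}\label{eq:circle}
X+t\hat v=(1+t^2/B)^{1/2}\,\Upsilon(\theta(t)),
\end{equation}
and $\theta(\cdot)$ maps $[-D,B/D]$ increasingly onto $\mathcal I$.

Let $\mathcal A=\{\theta\in\mathcal I:\Upsilon(\theta)\in A_s\}$, and define $\mathcal A^+$ in the same way from $A_s^+$. Neither set depends on $\Theta$, and $X=\Upsilon(\Theta)$. By \eqref{eq:pit}, the variable
\[
p_s^+=\pi(\mathcal A\cap[\Theta,\infty))/\pi(\mathcal A^+)
\]
satisfies \eqref{eq:valid}. Since $\hat s$ is scale invariant, \eqref{eq:circle} shows that, on $\{\hC=s\}$, a point $t\in[-D,B/D]$ belongs to $\cU$ if and only if $\theta(t)\in\mathcal A$.

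We apply Lemma~\ref{lem:comp} with $\pi$ carried to the $t$ scale and $\pi^+=\pi(\mathcal A^+)$. We have
\[
\frac{\sin\theta(t)}{\cos\Theta}=\frac{D+t}{(B+t^2)^{1/2}},\qquad\frac{\cos\theta(t)}{\cos\Theta}=\frac{1-Dt/B}{(1+t^2/B)^{1/2}} .
\]
On the $t$ scale, the density of $\pi$ is therefore proportional to
\[
(D+t)^{P-1}(1-Dt/B)^{B-P}(1+t^2/B)^{-(B+1)/2},\qquad-D\le t\le B/D .
\]
On $[t_-,t_+]$, both $D|t|$ and $t^2$ are at most $2H$ by \eqref{eq:psi}, and $H^2/B$ is small. Expanding the logarithms gives the density condition of the lemma with $\eta=CH^2/B$. It also gives
\begin{equation}\label{eq:cos}
\big|(B-P)\log[\cos\theta(t)/\cos\Theta]+\psi_0(t)\big|\le1\quad\text{on }[t_-,t_+].
\end{equation}

It remains to check (i) and (ii). On $E$, the map $\Upsilon$ is $R$-Lipschitz. So if $\theta_1\in\mathcal A$, then $\mathcal A^+$ contains $[\theta_1-h,\theta_1]$ when $\theta_1\ge h$, and $[0,h]$ otherwise. Since $\cos^Bh\ge1/2$, in both cases $\pi^+\ge ch^P\cos^{B-P}\theta_1$. Hence, for $\theta_1\in\mathcal A$ and $\theta_2\in\mathcal I$,
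\[
\pi([\theta_2,\infty))/\pi^+\le Ch^{-P}(\cos\theta_2/\cos\theta_1)^{B-P}.
\]
For (i), take $\theta_1=\Theta$ and $\theta_2=\theta(t_+)$. For (ii), let $t_1\in\cU$ lie below $t_-$. Then $t_->-D$, so $\psi_0(t_-)=-H$, and we take $\theta_1=\theta(t_1)<\theta(t_-)$ and $\theta_2=\Theta$. By \eqref{eq:cos}, both ratios are at most $Ch^{-P}e^{-H}$, which is below $1/B$ for large $C_1$. This proves \eqref{eq:dom}.

\medskip\noindent\emph{Case 2: arbitrary means.} Fix $s\in\cS$, normalize $L'\Xi L=I_P$, and put $\widehat U=X-D\hat v$. The matrix $\Lambda$ is independent of $X$. Given $\Lambda$, the map $X\mapsto(\widehat U,\hSig^{-1/2}L'X)$ is a linear bijection onto $\ker L'\times\R^P$. By polar coordinates, the law $\pi$ of $D$ given $(\Lambda,\widehat U,\hat v)$ has density proportional to
\[
\phi^{P-1}\exp\{-\|\Xi^{-1/2}(\widehat U+\phi\hat v-m)\|^2/2\},\qquad\phi\ge0 .
\]
Let $\mathcal A$ and $\mathcal A^+$ now be the sets of $\phi\ge0$ for which $\widehat U+\phi\hat v$ lies in $A_s$ and $A_s^+$, respectively. Then $p_s^+=\pi(\mathcal A\cap[D,\infty))/\pi(\mathcal A^+)$ satisfies \eqref{eq:valid} by \eqref{eq:pit}, and $\mathcal A=\cT$ on $\{\hC=s\}$.

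Put $\tilde G=\Xi^{-1/2}(X-m)$. On the $t$ scale we rescale $\pi$ to have density $(D+t)^{P-1}e^{-\psi(t)}$, where
\[
\psi(t)=b_1t+b_2t^2/2,\qquad b_1=\hat v'\Xi^{-1/2}\tilde G,\qquad b_2=\hat v'\Xi^{-1}\hat v .
\]
To bound $b_1$ and $b_2$, condition on $X$ with $\hC=s$. Put $y=L'X$ and $\tilde L=\Xi^{1/2}L$. The columns of $\tilde L$ are orthonormal, and $y=\tilde L'\tilde G$ because $L'm=0$. We have $\hat v=\Lambda u/\sqrt B$, where $u=\Lambda'L\hSig^{-1}y/(\sqrt BD)$ is a unit vector determined by $X$ and $L'\Lambda$. The matrix $(I-\tilde L\tilde L')\Xi^{-1/2}\Lambda$ is independent of both. Thus
\[
\Xi^{-1/2}\hat v=\tilde Ly/D+\xi/\sqrt B,\qquad\xi\mid(X,L'\Lambda)\sim\mathcal N(0,I-\tilde L\tilde L'),
\]
so that $b_1=\|y\|^2/D+\xi'\tilde G/\sqrt B$ and $b_2=\|y\|^2/D^2+\|\xi\|^2/B$.

Let $E$ be the event that $\|\bY\|_F\le R$ and that, if $\hC\in\cS$, the selected contrast satisfies
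\[
\|\hSig-I_P\|\le C\sqrt{\ell/B},\qquad\|\tilde G\|^2+\|\xi\|^2\le CN\ell,\qquad|\xi'\tilde G|\le C\sqrt\ell\,\|\tilde G\| .
\]
Gaussian and $\chi^2$ tail bounds give $\Pr(E^c)\le C/B$. No union bound over partitions is needed, because the bounds on $\hSig$ and $\xi$ hold conditionally on $X$.

The ratio $\|y\|^2/D^2$ lies between the extreme eigenvalues of $\hSig$. Hence, on $E\cap\{\hC=s\}$, we have $D\le2R$, $\|\hat v\|\le R$, $|b_1-D|\le\eta_0(1+D)$ and $|b_2-1|\le\eta_0$, where $\eta_0=C\ell\sqrt{N/B}\le1/8$. By \eqref{eq:psi},
\[
|\psi(t)-\psi_0(t)|\le\eta_0\,(1+4|\psi_0(t)|)\quad\text{for all }t\ge-D .
\]
This gives the density condition of Lemma~\ref{lem:comp} with $\eta=5\eta_0H$. For $t\ge0$ it also gives $\psi\ge\psi_0/2-1$. Since $\psi_0(t)\ge t^2/2$ there,
\[
\pi([t_2,\infty))\le CR^Pe^{-\psi_0(t_2)/4}\quad\text{for }t_2\ge0 .
\]
Next let $t_1\le0$ belong to $\cU$. Then $\mathcal A^+-D$ contains $[t_1-h,t_1]$ when $t_1-h\ge-D$, and $[-D,-D+h]$ otherwise. On this interval $\psi_0\le\psi_0(t_1)+1/2$, and so $\psi\le\psi_0(t_1)/2+1$. The mass $\pi^+$ of $\mathcal A^+-D$ is therefore at least $ch^Pe^{-\psi_0(t_1)/2}$.

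For (i), take $(t_1,t_2)=(0,t_+)$. For (ii), take $t_1<t_-$ and $t_2=0$. Both ratios are at most $C(R/h)^Pe^{-H/4}\le1/B$, which proves \eqref{eq:dom}.\hfill$\square$

\paragraph*{Proof of Theorem \ref{thm:main}}
\emph{Part (a).} Let $\cS$ be the set of partitions for which $\mathcal H_0'$ holds. If it is empty there is nothing to prove. Otherwise O-EPA holds, and we first show that $\Pr(p_o\le u)\le u+C\Delta$ for all $u$.

By definition, $p_o$ is the upper tail at $D_o$ of the law of $\chi_P\,(B/\chi^2_{B-P+1})^{1/2}$, with independent factors. When $\tau=0$, this is the exact law of Hotelling's statistic $D_o$, which settles the bounds $\Delta_2$ and $\Delta_3$. For $\Delta_1$, note that this law is within $CB^{-1/2}$ of $\nu$ in Kolmogorov distance. Indeed, $\log\chi_P$ has a bounded density and $\E|\log(\chi^2_{B-P+1}/B)|\le CB^{-1/2}$. Also, as in Step~1 of the proof for $\Delta_1$, $D_o$ differs from a $\chi_P$ variable by at most $3\sqrt n\,\epsilon^{5/6}$ outside an event of probability $2\epsilon^{1/3}$. Since $\nu$ has a bounded density, the claim on $p_o$ follows.

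Replace each of the $n_p+1$ $p$-values by one when $\hC\notin\cS$. By Proposition~\ref{prop:pair} and the preceding bound, each resulting variable $\tilde p$ has a distribution function $\tilde F$ with $\tilde F(u)\le u+C\Delta$. The randomized probability integral transform gives a uniform variable $U\le\tilde F(\tilde p)$. Let $p'=\tilde p$ if $U>C\Delta$, and $p'=1$ otherwise. For $u<1$,
\[
\Pr(p'\le u)\le\Pr(C\Delta<U\le u+C\Delta)\le u,\qquad\Pr(p'\ne\tilde p)\le C\Delta .
\]
Vovk and Wang (2020, Proposition~5) show that \eqref{eq:F} turns valid $p$-values into a valid $p$-value under any dependence. Applying this to the $p'$ bounds the probability in part~(a) by $\alpha+(n_p+1)C\Delta$.

\emph{Part (b).} Here $\rho=\|m\|$, and constants may depend on $\alpha$ and $r$. Put $\delta=\sqrt\kappa\,\epsilon+C_2N\kappa\rho^{-1/3}$ with $C_2$ large. We may assume that $2\delta\le c/N$ and $\delta\le1$. Let $E$ be the event that the inequalities of Assumption~\ref{G1} hold, that $X^*=m+G$ is $2\delta$-stable, and that $\|G\|\le\rho/2$. Then
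\[
\Pr(E^c)\le\epsilon+CN^a\delta+4n\kappa/\rho^2\le CN^{a+1}\kappa(\epsilon+\rho^{-1/3}).
\]
On $E$, the map $\hat s$ equals $\hat s(X^*)$ throughout $\mathbb B(X,\delta)$. For $K=2$ this value is almost surely a partition. It remains to show that the test rejects on $E\cap\{\hC\ne\varnothing\}$.

Let $h=\delta/\sqrt{2\kappa}$. Since $\|\hat v\|^2\le2\kappa$, any pair with $D\ge2h$ has $[D-h,D]\subseteq\cT$. We bound its $p$-value by a ratio of tails, as APUY do, and shift the variable of integration by $h$:
\[
p_{k,g}\le\frac{\nu([D,\infty))}{\nu([D-h,\infty))}\le2^{P-1}e^{-h(D-h)}\le2^{P-1}e^{-hD/2}.
\]
Suppose that $F_{SI,r}>\alpha$. Since $F_{SI,r}$ is at most a constant times the smallest $p$-value, all the $p$-values exceed a positive constant. Hence $D\le C/h$ for every pair, and $D_o\le C$.

All differences between the cluster means of $X$ are then at most $C\kappa/\delta$ in norm, and so is its overall mean. The same holds for $X^*$, because $\|X-X^*\|\le\delta$. Lemma~\ref{lem:sep} now gives
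\[
\|X^*\|\le CN^2\kappa^2/\delta^3\le C\rho/C_2^3,
\]
where $C$ does not depend on $C_2$. For large $C_2$ this contradicts $\|X^*\|\ge\rho/2$.\hfill$\square$

\paragraph*{Proofs of Corollaries \ref{cor:fixed} and \ref{cor:ic}}
Corollary~\ref{cor:fixed} follows from Theorem~\ref{thm:main}, because $\epsilon\to0$ and $\epsilon$ does not depend on $\mu^0$. For Corollary~\ref{cor:ic}, take any sequence of means. Passing to a subsequence, either $\|m\|\to\infty$ or $m$ is bounded.

Suppose that $\|m\|\to\infty$, and fix $K\le K_{max}$ and a small $\delta$. Outside an event of probability $CN^a\delta+o(1)$, the point $X^*$ is $\delta$-stable and gives the same partition as $X$. If $\mathcal H_0'$ holds for this partition, the cluster means of $X^*$ have norm at most $\|G\|$. Lemma~\ref{lem:sep} then gives $\|X^*\|\le CN^2(\|G\|+\|G\|^2/\delta)$, an event whose probability tends to zero. Summing over $K$ and letting $\delta\to0$ shows that $\Pr[\mathcal H_0'(\hC)\text{ holds}]\to0$.

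Suppose that $m$ is bounded. At any $x$ with a retained two-cluster partition, and for $K>2$,
\[
IC(K)-IC(2)\ge\frac{P\varsigma\log(NT)}{NT}-\mathrm{tr}[\widehat\Gamma^{-1}\mathbb S_2(x)]\ge\frac{P\varsigma\log(NT)-\|\widehat\Gamma^{-1}\|\,\|x\|^2}{NT}.
\]
Enlarge $\epsilon$, if necessary, so that $\epsilon\ge1/\log T$. In the proof for $\Delta_1$ we then have $R^2=o(\log T)$. So, with probability approaching one, the criterion selects $K=2$ at $X$, and the truncation set agrees on $[0,2R]$ with the one for given $K=2$. That proof uses the truncation set only on $[0,2R]$. It therefore applies unchanged, as does the merging argument.\hfill$\square$

\section{Proof of the Primitive Conditions in Proposition \ref{prop:prim}}

Extend each $c_j$ by zero outside $\{1,\dots,T\}$. For $j\le B$, it is bounded by $\sqrt{2/T}$ and has total variation at most $CB/\sqrt T$. By orthonormality, for $0\le j,j'\le B$ and every integer $l$,
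\begin{equation}\label{eq:shift}
\Big|\sum_tc_j(t)c_{j'}(t+l)-\mathbf 1\{j=j'\}\Big|\le C|l|B/T .
\end{equation}

\paragraph*{Part (a)}
By the covariance inequality for mixing sequences, covariances and fourth cumulants of the coordinates of $V_t$ decay geometrically in the largest gap between their ordered time indices. The constants depend only on $C_0$ and $q$ (see the proof of Lemma~1 of Andrews, 1991). Thus the entries of $\Xi$ are bounded, so that $\kappa\le CN$. Also, a sum of $b$ consecutive values of one coordinate has fourth moment at most $Cb^2$.

\emph{The covariance estimator.} We have $\hXi=\sum_{t,s}k_{ts}V_tV_s'$, where $k_{ts}=B^{-1}\sum_{j=1}^Bc_j(t)c_j(s)$ satisfies $|k_{ts}|\le2/T$ and $\sum_{t,s}k_{ts}^2=1/B$. By \eqref{eq:shift}, each entry of $\hXi$ has bias at most $CB/T$. In its variance, the covariance terms contribute at most $C\sum_{t,s}k_{ts}^2$ and the cumulant term at most $CT\max_{t,s}k_{ts}^2$. Hence $\E\|\hXi-\Xi\|_F\le Cn(B^{-1/2}+B/T)$. Markov's inequality gives the second inequality of Assumption~\ref{G1}.

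\emph{The coupling.} We combine blocking with the smoothing proof of Yurinskii's coupling (Pollard, 2002, Chapter~10). Divide the sample into blocks of length $\lceil\sqrt T\rceil$, separated by gaps of length $\lceil C\log T\rceil$ across which the mixing coefficient is at most $T^{-2}$. Let $\xi_j$ be the sum of $V_t/\sqrt T$ over block $j$. There are at most $\sqrt T$ blocks, and at most $C\sqrt T\log T$ indices are left over.

Let $\sigma\le1$, and let $f$ have derivatives of order $i\le3$ bounded in operator norm by $C\sigma^{-i}$. We pass from $\E f(\sqrt T\bar V)$ to $\E f(G)$ in three steps.
\begin{enumerate}[label=\arabic*.]
\item Dropping the left-over indices costs at most $C\sigma^{-1}(n\log T)^{1/2}T^{-1/4}$.
\item Replace the $\xi_j$, from last to first, by independent Gaussian vectors with the same covariance matrices, and expand $f$ to second order at each replacement. The first and second order terms are covariances across a gap, and they total at most $C\sigma^{-2}n^2T^{-1/2}$. The remainders total at most $C\sigma^{-3}n^{3/2}T^{-1/4}$.
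\item The entries of $\sum_j\mathrm{Var}(\xi_j)-\Xi$ are at most $CT^{-1/2}\log T$. Interpolating between the two Gaussian laws costs at most $C\sigma^{-2}n^2T^{-1/2}\log T$.
\end{enumerate}
Altogether, $|\E f(\sqrt T\bar V)-\E f(G)|\le Cn^2\sigma^{-3}T^{-1/5}$.

For a closed set $A$, let $A^\eta$ be its closed $\eta$-neighborhood, with $\eta=\sigma(\sqrt n+\sqrt{2\log T})$. Take $f$ to be the convolution of $\mathbf 1_{A^\eta}$ with the $\mathcal N(0,\sigma^2I_n)$ density. It has the required derivative bounds, is at least $1-1/T$ on $A$, and is at most $1/T$ outside $A^{2\eta}$. With $\sigma=T^{-1/20}$, the Prokhorov distance between the laws of $\sqrt T\bar V$ and $G$ is therefore at most $CN^2T^{-1/21}$. Strassen's theorem gives the coupling.\hfill$\square$

\paragraph*{Part (b)}
Write $\mathrm{vec}(\Xi^{-1/2}\bY)=\mathsf Mu$, where $u$ stacks all the innovations. Let $\mathsf k_{t,i}$ be the Stein kernel evaluated at $u_{t,i}$ in case~(i), and $\sigma_{t,i}^2$ in case~(ii). In both cases it has mean one. Put $\mathsf S=\mathsf M\,\mathrm{diag}(\mathsf k)\,\mathsf M'$ and $\tilde A_l=\Xi^{-1/2}A_l$. The $(j,j')$ block of $\mathsf S-I$ is
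\[
\sum_{l,l'}\tilde A_l\Big[\sum_tc_j(t+l)c_{j'}(t+l')\,\mathrm{diag}(\mathsf k_t)-\mathbf 1\{j=j'\}I_d\Big]\tilde A_{l'}' .
\]
The matrix in brackets is diagonal. By \eqref{eq:shift}, its entries have means at most $C|l-l'|B/T$ in absolute value, and their variances are at most $4\omega^2/T$. There are $(B+1)^2$ blocks, so Minkowski's inequality gives
\[
(\E\|\mathsf S-I\|_F^2)^{1/2}\le s_0:=C\sqrt N\,(B^2/T+\omega B/\sqrt T).
\]
We may assume that $s_0\le1/2$.

In case~(ii), $\mathsf Mu$ is $\mathcal N(0,\mathsf S)$ given the volatilities. This law is within total variation distance $2\|\mathsf S-I\|_F$ of $\mathcal N(0,I)$, by Pinsker's inequality if $\|\mathsf S-I\|_F\le1/2$ and trivially otherwise. Averaging over the volatilities bounds the distance by $2s_0$.

In case~(i), we use the following inequality of Ledoux et al.\ (2015). If a centered vector has a Stein kernel $\mathsf K$ with $\E\|\mathsf K-I\|_F^2\le s_0^2$, and Fisher information $\mathsf I$ relative to $\mathcal N(0,I)$, then its relative entropy is at most $\frac12s_0^2\log(1+\mathsf I/s_0^2)$. Coordinatewise integration by parts shows that $\E(\mathsf S\mid\mathsf Mu)$ is a Stein kernel of $\mathsf Mu$. It also shows that the score of $\mathsf Mu$ is $\E[(\mathsf M\mathsf M')^{-1}\mathsf M\varrho\mid\mathsf Mu]$, where $\varrho$ stacks the scores of the innovations. Since $\|\mathsf M\mathsf M'-I\|=\|\E\mathsf S-I\|\le1/2$, we get $\mathsf I\le CNB$. The relative entropy is thus at most $Cs_0^2\log T$, and Pinsker's inequality completes the proof.\hfill$\square$

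\end{document}
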